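# Optimism on Average: A Short Regret Analysis of Randomized Exploration in Cooperative Multi-Agent Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We give one short proof of the regret bounds of Hsu, Wang, Pajic and Xu for CoopTS-PHE and CoopTS-LMC, two randomized algorithms for parallel linear Markov decision processes (MDPs). With feature dimension $d$, horizon $H$, $M$ agents and $K\ge M/d$ episodes, both attain regret $\widetilde O(d^{3/2}H^2\sqrt{MK})$ using $\widetilde O(dHM^2)$ agent–server exchanges. The original analysis makes the estimated $Q$ function optimistic at all state–action pairs at once. We need optimism only on average along the optimal policy, and this follows from Fubini's theorem. The net over features disappears, and logarithmically many samples per step suffice, which also repairs a covering estimate in the original proof. Conditioning on the warm start reduces the Langevin algorithm to the same Gaussian calculation as the perturbed-history algorithm. The proof extends to misspecified models, where it improves the misspecification term for CoopTS-LMC by a factor $\sqrt d$.

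## 1 Introduction

In cooperative multi-agent reinforcement learning, several agents face copies of one environment and pool their experience through a server. They must explore enough to learn a good policy while communicating rarely. For linear MDPs, the first guarantees came from adding upper confidence bonuses to least-squares value iteration [6, 9, 12].

Randomized exploration replaces these bonuses by noise. Perturbed-history exploration (PHE) puts the noise in the regression targets [7], and Langevin Monte Carlo (LMC) puts it in the gradient steps [8, 15]. Hsu, Wang, Pajic and Xu [1] brought both methods to the cooperative setting. Their algorithms draw $N$ parameter vectors at each step and act on the largest of the $N$ predictions.

Two steps make their analysis long. Optimism is proved at every state–action pair, through a net over the features that requires $N$ of order $d$. The LMC iterates are also unrolled through all earlier episodes, which leads to long products of noncommuting matrices. Neither step is needed.

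**Our contributions** are the following.

- We replace uniform optimism by optimism on average (Lemma D.3). The state distribution of the optimal policy does not depend on the noise being drawn, so a probability bound at each fixed pair can simply be integrated.
- We treat PHE and LMC together (Proposition B.1). Given the past, an LMC sample is Gaussian, and its law involves powers of a single matrix.
- We obtain both main regret theorems of [1] from one argument (Theorem 4.2), with the algorithms, step sizes and iteration counts unchanged. The argument quotes only the three standard facts in Appendix G.
- We extend the argument to the misspecified setting (Theorem 4.7).

**Table 1.** The two analyses.

| | Hsu et al. [1] | This paper |
|---|---|---|
| Optimism | all pairs, by a net over features | on average, by Fubini and Markov |
| Samples per step | $\widetilde O(d)$ | $O(\log(MKH/\delta))$ |
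| LMC iterates | unrolled over all episodes | one episode, given the past |
| Covering arguments | features and value functions | value functions only |
| Regret proofs | one per algorithm | one for both |

## 2 Preliminary

There are $M$ agents, each acting in its own copy of an MDP $(\mathcal S,\mathcal A,H,\mathbb P,r)$ with deterministic rewards in $[0,1]$. The spaces may be infinite. As usual, we assume that maxima over actions are attained and measurable. We write $V_h^\pi$ for the value function of a policy $\pi$, and $\pi^*$ for an optimal policy, with value $V_h^*$. We also write $\mathbb P_hV(s,a)=\int V\,d\mathbb P_h(\cdot\mid s,a)$ and $\|x\|_\Lambda=(x^\top\Lambda x)^{1/2}$.

In episode $k\in[K]$, agent $m$ is given an initial state $s_{m,1}^k$, which may depend on the past. It then computes a policy $\pi_m^k$ and follows it, visiting the pairs $(s_{m,h}^k,a_{m,h}^k)$. The group regret is

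$$\operatorname{Regret}(K)=\sum_{m=1}^M\sum_{k=1}^K\Big[V_1^*(s_{m,1}^k)-V_1^{\pi_m^k}(s_{m,1}^k)\Big].$$

Throughout, $T=MKH$, so that $\operatorname{Regret}(K)\le T$.

## 3 Algorithm Design

We recall the algorithms of [1] in the case covered by their theorems: linear functions of a feature map $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$, squared loss, and regularization $\lambda=1$.

### 3.1 Unified Algorithm Framework

Let $k_s$ be the last episode before $k$ that ended in a synchronization, or $0$ if there is none. In episode $k$, agent $m$ holds all agents' transitions from episodes $1,\dots,k_s$, and its own from episodes $k_s+1,\dots,k-1$. List the step-$h$ transitions it holds as $(s^t,a^t,s'^t)$, with features $\phi^t$ and rewards $r^t$. Set

$$\Lambda_{m,h}^k=I+\sum_t\phi^t(\phi^t)^\top .$$

Let $\Gamma_h^k$ be the same matrix formed from episodes $1,\dots,k_s$ only.

**Planning.** The agent starts from $V_{m,H+1}^k=0$. For $h=H,\dots,1$ it forms the targets $y^t=r^t+V_{m,h+1}^k(s'^t)$, draws $w^1,\dots,w^N$ as in Section 3.2, and sets

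$$Q_{m,h}^k(s,a)=\Big[\max_{n\le N}\phi(s,a)^\top w^n\Big]_h,\qquad V_{m,h}^k(s)=\max_aQ_{m,h}^k(s,a).$$

Here $[x]_h$ is $x$ clipped to $[0,H-h+1]$. The policy $\pi_m^k$ is greedy for these $Q$ functions.

**Synchronization.** Given $\gamma>0$, all data are shared at the end of episode $k$ if, for some $m$ and $h$,

$$(k-k_s)\log\frac{\det\Lambda_{m,h}^k}{\det\Gamma_h^k}\ge\gamma. \tag{1}$$

Our proofs also apply if the numerator in this test includes the agent's transition from episode $k$.

### 3.2 Randomized Exploration Strategies

All Gaussian variables below are drawn afresh and independently.

**CoopTS-PHE.** Each $w^n$ minimizes

$$\sum_t\big(y^t+\epsilon^t-w^\top\phi^t\big)^2+\|w+\xi\|^2,\qquad \epsilon^t\sim\mathcal N(0,\sigma^2),\quad \xi\sim\mathcal N(0,\sigma^2I).$$

**CoopTS-LMC.** Let $L(w)=\sum_t(y^t-w^\top\phi^t)^2+\|w\|^2$. Let $u^n$ be the agent's $n$-th sample at step $h$ of the previous episode, with $u^n=0$ when $k=1$. Starting from $u^n$, the sample $w^n$ is produced by $J$ updates

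$$w\leftarrow w-\eta\nabla L(w)+\sqrt{2\eta/\beta}\,\epsilon,\qquad\epsilon\sim\mathcal N(0,I).$$

As in [1], $\eta=1/(4\lambda_{\max}(\Lambda_{m,h}^k))$ and $J=\lceil2\kappa\log(4dT)\rceil$, where $\kappa$ is the condition number of $\Lambda_{m,h}^k$. We write $\sigma=1/\sqrt\beta$, so that $\sigma$ is the noise scale of both algorithms.

## 4 Theoretical Analysis

### 4.1 Homogeneous Parallel Linear MDPs

**Definition 4.1 (Linear MDP [9]).** For each $h$ there are a vector $\theta_h\in\mathbb R^d$ and a vector $\mu_h$ of $d$ signed measures such that

$$r_h(s,a)=\phi(s,a)^\top\theta_h,\qquad\mathbb P_h(\cdot\mid s,a)=\phi(s,a)^\top\mu_h(\cdot).$$

The normalization, in the form used in the proofs of [1, 9], is $\|\phi(s,a)\|\le1$, $\|\theta_h\|\le\sqrt d$, and $\|\int f\,d\mu_h\|\le\sqrt d$ for all $f:\mathcal S\to[0,1]$.

Let $\Phi$ be the standard normal distribution function, and put

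$$c_0=\Phi(1),\qquad N_0=\left\lceil\frac{\log(\delta/(4T))}{\log c_0}\right\rceil,\qquad\iota=\log\frac{8dNT}{\delta}.$$

**Theorem 4.2.** There is an absolute constant $C\ge1$ such that the following holds under Definition 4.1. Let $0<\delta<1$ and $\gamma>0$. Run CoopTS-PHE or CoopTS-LMC with $N\ge N_0$ and $\sigma=CH\sqrt{dN\iota}$. With probability at least $1-\delta$,

$$\operatorname{Regret}(K)=O\Big(\sqrt N\,\iota^2\,d^{3/2}H^2\sqrt M\big(\sqrt{dM\gamma}+\sqrt K\big)+\iota\,dH^2M\Big).$$

In particular, take $N=N_0$. Then $\sigma=\widetilde O(H\sqrt d)$, and whenever $\gamma\ge d^{-2}$ or $K\ge M/d$,

$$\operatorname{Regret}(K)=\widetilde O\Big(d^{3/2}H^2\sqrt M\big(\sqrt{dM\gamma}+\sqrt K\big)\Big). \tag{2}$$

For $\gamma=K/(dM)$, the right side of (2) is $\widetilde O(d^{3/2}H^2\sqrt{MK})$.

**Remark 4.3 (The number of samples).** The two theorems in [1, Section 4.1] assert (2) for $N=\widetilde C\log\delta/\log c_0$, with an unspecified $\widetilde C=\widetilde O(d)$. For LMC, another absolute constant replaces $c_0$. Our $N_0$ has this form with a logarithmic $\widetilde C$, so Theorem 4.2 gives both statements.

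The proof in [1] takes $N$ of order $d$. For that choice our bound is larger than (2) by $\sqrt d$, and we do not claim (2) there. The original argument incurs the same loss once its covering lemma [1, Appendix J] is corrected. That lemma covers maxima of $N$ linear functions by $O(1/\varepsilon)^d$ functions, but its construction chooses $N$ net points and so yields the exponent $dN$. Already for $d=1$ and $N=2$, the values at $\phi=1$ and $\phi=-1$ vary independently. With logarithmic $N$, the correct exponent is harmless.

**Remark 4.4 (The additive term).** The term $dH^2M$ matters only when both $\gamma<d^{-2}$ and $M>dK$. It is absent from [1], but (2) can fail in that range. Take one state, $H=K=1$, two actions with features $e_1,e_2$, and $\theta_1\in\{e_1,e_2\}$. The agents act without data. For one of the two values of $\theta_1$, the regret is therefore at least $M/2$ with probability at least $1/2$. With $\gamma=K/(dM)$, the bound (2) would be $\widetilde O(\sqrt M)$.

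We next bound the communication. A *round* is one exchange between one agent and the server, so a synchronization takes $M$ rounds.

**Lemma 4.5.** Let $D=d\log(1+MK)$. There are at most $\sqrt{HKD/\gamma}$ synchronizations. Hence the number of rounds is at most

$$M\sqrt H\,(D+K/\gamma)=\widetilde O\big((d+K/\gamma)MH\big),$$

which is $\widetilde O(dHM^2)$ for $\gamma=K/(dM)$.

The proof in [1] charges each exchange as $H$ separate messages. Remark C.1 shows that the stated bound fails in general under that count. We do not study the number of bits sent.

### 4.2 Misspecified Setting

**Definition 4.6 (Misspecified parallel MDPs [1]).** Agent $m$ has its own rewards $r_{m,h}$ and transitions $\mathbb P_{m,h}$, and its regret is measured in its own MDP. There are $\zeta\in(0,1]$ and common $\phi,\theta_h,\mu_h$, normalized as above, such that for all $m,h,s,a$,

$$|r_{m,h}(s,a)-\phi(s,a)^\top\theta_h|\le\zeta,\qquad\tfrac12\big\|\mathbb P_{m,h}(\cdot\mid s,a)-\phi(s,a)^\top\mu_h\big\|_1\le\zeta.$$

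**Theorem 4.7.** Under Definition 4.6, run either algorithm with $N=N_0$ and $\sigma=CH(\sqrt{dN\iota}+\zeta\sqrt{MK})$, where $C$ is a large absolute constant. With probability at least $1-\delta$,

$$\operatorname{Regret}(K)=\widetilde O\Big(\big(d^{3/2}H^2\sqrt M+dH^2M\sqrt K\,\zeta\big)\big(\sqrt{dM\gamma}+\sqrt K\big)+dH^2M\Big).$$

**Remark 4.8.** Here $\sigma$ depends on $\zeta$ for both algorithms. The term in $\zeta$ equals the one stated in [1] for PHE, and is smaller by $\sqrt d$ than the one stated for LMC. Both algorithms therefore tolerate $\zeta=O(\sqrt{d/(MK)})$.

## 5 Conclusion

Taking the largest of $N$ random predictions makes underestimation exponentially unlikely at each fixed state–action pair. This pointwise fact suffices, because the regret charges underestimation only under the optimal policy. Together with conditioning on the warm start, it gives one short analysis of CoopTS-PHE and CoopTS-LMC. We leave open whether the factor $\sqrt N$ in Theorem 4.2 can be removed for large $N$.

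## References

1. H.-L. Hsu, W. Wang, M. Pajic, P. Xu. Randomized exploration in cooperative multi-agent reinforcement learning. NeurIPS 2024. arXiv:2404.10728.
2. Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS 2011.
3. S. Agrawal, N. Goyal. Thompson sampling for contextual bandits with linear payoffs. ICML 2013.
4. Q. Cai, Z. Yang, C. Jin, Z. Wang. Provably efficient exploration in policy optimization. ICML 2020.
5. A. Cassel, H. Luo, A. Rosenberg, D. Sotnikov. Near-optimal regret in linear MDPs with aggregate bandit feedback. ICML 2024. arXiv:2405.07637.
6. A. Dubey, A. Pentland. Provably efficient cooperative multi-agent reinforcement learning with function approximation. Preprint, 2021.
7. H. Ishfaq, Q. Cui, V. Nguyen, A. Ayoub, Z. Yang, Z. Wang, D. Precup, L. F. Yang. Randomized exploration for reinforcement learning with general value function approximation. ICML 2021. arXiv:2106.07841.
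8. H. Ishfaq, Q. Lan, P. Xu, A. R. Mahmood, D. Precup, A. Anandkumar, K. Azizzadenesheli. Provable and practical: efficient exploration in reinforcement learning via Langevin Monte Carlo. ICLR 2024. arXiv:2305.18246.
9. C. Jin, Z. Yang, Z. Wang, M. I. Jordan. Provably efficient reinforcement learning with linear function approximation. COLT 2020.
10. Z. Liang, H. Zhang, L. Xue. Provably efficient federated reinforcement learning with linear function approximation and logarithmic communication cost. arXiv:2609.00193, 2026.
11. M. Q. Lin, R. Asad, K. Tan, H. Ishfaq, C. Szepesvári, S. Vaswani. Optimistic actor-critic with parametric policies for linear Markov decision processes. arXiv:2603.28595, 2026.
12. Y. Min, J. He, T. Wang, Q. Gu. Cooperative multi-agent reinforcement learning: asynchronous communication and linear function approximation. ICML 2023.
13. D. Russo. Worst-case regret bounds for exploration via randomized value functions. NeurIPS 2019.
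14. Y. Wang, J. Hu, X. Chen, L. Wang. Distributed bandit learning: near-optimal regret with efficient communication. ICLR 2020. arXiv:1904.06309.
15. P. Xu, H. Zheng, E. Mazumdar, K. Azizzadenesheli, A. Anandkumar. Langevin Monte Carlo for contextual bandits. ICML 2022.
16. A. Zanette, D. Brandfonbrener, E. Brunskill, M. Pirotta, A. Lazaric. Frequentist regret bounds for randomized least-squares value iteration. AISTATS 2020. arXiv:1911.00567.
17. A. Zanette, A. Lazaric, M. Kochenderfer, E. Brunskill. Learning near optimal policies with low inherent Bellman error. ICML 2020.

## A Related Work

**Cooperative multi-agent reinforcement learning.** The test (1) and the division of epochs by determinant growth come from distributed linear bandits [14]. They were carried to linear MDPs in [6], and Lemma D.4 is a version of that argument. Asynchronous communication is studied in [12]. The recent federated algorithm of [10] uses confidence bonuses and attains the rate (2) for $\gamma\ge1$. Apart from [1], we know of no earlier proof of the theorems considered here.

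**Randomized exploration.** The maximum over several perturbed regressions is due to Ishfaq et al. [7]. They prove optimism at all pairs, with $\widetilde O(d)$ samples in the linear case, and observe that fewer samples work in experiments. The Gaussian form of PHE is theirs. The Gaussian calculation for LMC comes from [8, 15], and Proposition B.1 is its one-episode case. LMC has since been used for actor-critic methods [11].

Testing optimism only at the optimal action or policy is a familiar idea in Thompson sampling [3, 13, 16]. The closest result with logarithmically many samples is that of Cassel et al. [5]. Their value-based algorithm runs separate value iterations and selects one at the initial state, whereas the algorithms of [1] take a maximum inside every backup. Lemma D.3 applies the idea to this pointwise maximum. We have not seen that step elsewhere.

The other ingredients are standard. Lemma D.1 follows the covering method of [9], the regret decomposition is that of [4], and inductive control of the iterates appears in [16]. The projection bound in Appendix F is from [17].

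## B Instantiation of the Algorithms in the Linear Function Class

A *draw* is a triple $i=(k,m,h)$, so there are $T$ draws. We order them as the algorithm executes them: by $k$, then by $m$, then by decreasing $h$. Each agent's trajectory follows its $H$ draws. Let $\mathcal F_i$ be the history just before draw $i$. It determines $s_{m,1}^k$, $V_{m,h+1}^k$, $\Lambda=\Lambda_{m,h}^k$, the previous samples $u^n$, and the ridge estimate $\widehat w=\Lambda^{-1}\sum_t\phi^ty^t$. An agent holds at most $M(K-1)$ transitions per step, so $I\preceq\Lambda\preceq TI$.

**Proposition B.1.** At every draw of either algorithm,

$$w^n=\bar w^n+\Sigma^{1/2}g^n,\qquad\bar w^n=(I-B)\widehat w+Bu^n,$$

where $g^1,\dots,g^N$ are independent $\mathcal N(0,I)$ vectors given $\mathcal F_i$. The matrices $B$ and $\Sigma$ are $\mathcal F_i$-measurable, commute with $\Lambda$, and satisfy

$$0\preceq B\preceq\frac{I}{4dT},\qquad\frac{\sigma^2}{4}\Lambda^{-1}\preceq\Sigma\preceq\sigma^2\Lambda^{-1}.$$

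*Proof.* For PHE, $w^n=\widehat w+\Lambda^{-1}(\sum_t\epsilon^t\phi^t-\xi)$. The vector in parentheses has covariance $\sigma^2\Lambda$. So take $B=0$ and $\Sigma=\sigma^2\Lambda^{-1}$.

For LMC, $\nabla L(w)=2\Lambda(w-\widehat w)$. Put $A=I-2\eta\Lambda$, so that $0\preceq A\preceq(1-\frac1{2\kappa})I$. One update maps $w-\widehat w$ to $A(w-\widehat w)+\sigma\sqrt{2\eta}\,\epsilon$. After $J$ updates, the stated form holds with

$$B=A^J,\qquad\Sigma=2\eta\sigma^2\sum_{j=0}^{J-1}A^{2j}=\sigma^2(I-B^2)(I+A)^{-1}\Lambda^{-1}.$$

Here $\|B\|\le e^{-J/(2\kappa)}\le1/(4dT)$. The eigenvalues of $(I-B^2)(I+A)^{-1}$ therefore lie in $[15/32,1]$. ∎

## C Analysis of the Communication Complexity

The synchronizations divide the episodes into *epochs* $e=1,\dots,E$, of lengths $\tau_e$. Let $\Gamma_{e,h}$ be the value of $\Gamma_h^k$ during epoch $e$, and let $\Gamma_{E+1,h}$ be the matrix formed from all $MK$ transitions at step $h$. Since $\Gamma_{1,h}=I$ and $\Gamma_{E+1,h}\preceq(1+MK)I$,

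$$\Delta_{e,h}:=\log\frac{\det\Gamma_{e+1,h}}{\det\Gamma_{e,h}}\ge0,\qquad\sum_e\Delta_{e,h}\le D. \tag{3}$$

*Proof of Lemma 4.5.* If epoch $e$ ends in a synchronization, then (1) gives $\tau_e\Delta_{e,h}\ge\gamma$ for some $h$. By Cauchy–Schwarz and (3), the number of such epochs is at most

$$\sum_e\Big(\frac{\tau_e}{\gamma}\sum_h\Delta_{e,h}\Big)^{1/2}\le\sqrt{HKD/\gamma}\le\sqrt H\,(D+K/\gamma).\qquad∎$$

**Remark C.1.** The factor $\sqrt H$ cannot be dropped. Let $q=p^2$ for an integer $p\ge3$, and take $M=1$, $H=q+1$ and $K=q^2$. Use one action and one-hot features on the states $x_1,\dots,x_q,y_1,\dots,y_{4q}$, so that $d=5q$. State $x_j$ stays fixed except at step $j$, when it moves to a uniformly random $y$-state. Every $y$-state moves to $x_1$. Start the $j$-th block of $q$ episodes at $x_j$, and let $\gamma=K/d=q/5$.

Each episode of block $j$ reaches, with probability at least $3/4$, a state not yet seen at step $j+1$. Such a visit doubles the determinant at that step. Split each block into windows of $p$ episodes. By Markov's inequality, with probability at least $1/2$, at least half of a window's first $p-1$ episodes make such a visit. The window then contains a synchronization, since $\frac12p(p-1)\log2\ge\gamma$. So the expected number of synchronizations is at least $p^3/2$, while $d+K/\gamma=10p^2$.

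## D Proof of the Regret Bound

### D.1 Supporting Lemmas

Put $b=2\sigma\sqrt{d\iota}$. At a draw $i=(k,m,h)$, define for $V:\mathcal S\to[0,H]$

$$w[V]=\theta_h+\int V\,d\mu_h,\qquad\widehat w[V]=\Lambda^{-1}\sum_t\phi^t\big(r^t+V(s'^t)\big).$$

By Definition 4.1, $r_h+\mathbb P_hV=\phi^\top w[V]$ and $\|w[V]\|\le2H\sqrt d\le b$.

Let $w^*=w[V_{m,h+1}^k]$, and note that $\widehat w=\widehat w[V_{m,h+1}^k]$. Since $\phi^\top w^*$ takes values in $[0,H-h+1]$, the *prediction error* $\ell_i=r_h+\mathbb P_hV_{m,h+1}^k-Q_{m,h}^k$ can be written as

$$\ell_i=\big[\phi^\top w^*\big]_h-\Big[\max_n\phi^\top w^n\Big]_h. \tag{4}$$

Define the *width* $W_i(s,a)=\min\{H,\,b\|\phi(s,a)\|_{\Lambda^{-1}}\}$. Call draw $i$ *centered* if

$$\|\bar w^n-w^*\|_\Lambda\le\sigma/2\quad\text{for all }n.$$

Whether draw $i$ is centered is determined by $\mathcal F_i$.

**Lemma D.1 (Regression error).** Let $\mathcal V_h$ consist of the functions $s\mapsto\max_a[\max_{n\le N}\phi(s,a)^\top v^n]_{h+1}$ with all $\|v^n\|\le2b$. If $C$ is large enough, then with probability at least $1-\delta/4$, every draw $(k,m,h)$ and every $V\in\mathcal V_h$ satisfy

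$$\|\widehat w[V]-w[V]\|_\Lambda\le\sigma/4.$$

**Lemma D.2 (Error bound).** Suppose $T\ge36\iota$. With probability at least $1-\delta/2$, every draw $i$ is centered and satisfies $|\ell_i|\le W_i$ on $\mathcal S\times\mathcal A$.

**Lemma D.3 (Optimism on average).** For $i=(k,m,h)$, let $\nu_i$ be the law of the step-$h$ pair when $\pi^*$ is run from $s_{m,1}^k$. With probability at least $1-\delta/4$,

$$\sum_{i\text{ centered}}\int\max\{\ell_i,0\}\,d\nu_i\le H.$$

**Lemma D.4 (Sum of widths).** For every $h$ and every run of the algorithm,

$$\sum_{k,m}W_{(k,m,h)}(s_{m,h}^k,a_{m,h}^k)\le b\sqrt{2MKD}+MD\big(b\sqrt{2\gamma}+2H\big).$$

### D.2 Regret Analysis

*Proof of Theorem 4.2.* If $T<36\iota$, the bound follows from $\operatorname{Regret}(K)\le T$. So assume $T\ge36\iota$.

Fix $(k,m)$ and drop these indices. Let $\mathbb E_\pi$ denote expectation over a trajectory of $\pi$ from $s_1$, with the estimates held fixed. Telescoping gives

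$$V_1^\pi(s_1)-V_1(s_1)=\sum_h\mathbb E_\pi\big[\ell_h(s_h,a_h)+Q_h(s_h,a_h)-V_h(s_h)\big].$$

The difference $Q_h(s_h,a_h)-V_h(s_h)$ is never positive, and it vanishes for the greedy policy. Subtract the identity for $\pi_m^k$ from the one for $\pi^*$, and sum over $(k,m)$:

$$\operatorname{Regret}(K)\le\sum_i\int\ell_i\,d\nu_i+\sum_{k,m}\mathbb E_{\pi_m^k}\Big[-\sum_h\ell_{(k,m,h)}(s_h,a_h)\Big]. \tag{5}$$

**The first sum.** On the events of Lemmas D.2 and D.3, every draw is centered, so this sum is at most $H$.

**The second sum.** Let $X_m^k=\sum_hW_{(k,m,h)}(s_{m,h}^k,a_{m,h}^k)$, which lies in $[0,H^2]$. Let $\bar X_m^k$ be its conditional expectation given the history at the end of the agent's planning in episode $k$. On the event of Lemma D.2, the second sum is at most $\sum_{k,m}\bar X_m^k$. By Lemma G.2, with probability at least $1-e^{-\iota}\ge1-\delta/4$,

$$\sum_{k,m}\bar X_m^k\le\sum_{k,m}X_m^k+H^2\sqrt{2MK\iota}.$$

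**Combining the bounds.** The three events hold together with probability at least $1-\delta$. On their intersection, Lemma D.4 gives

$$\operatorname{Regret}(K)\le H+H^2\sqrt{2MK\iota}+Hb\big(\sqrt{2MKD}+MD\sqrt{2\gamma}\big)+2H^2MD. \tag{6}$$

Substituting $b=2CHd\iota\sqrt N$ and $D\le d\iota$ proves the first bound. For (2), note that $dH^2M\le d^2H^2M\sqrt\gamma$ if $\gamma\ge d^{-2}$, and $dH^2M\le d^{3/2}H^2\sqrt{MK}$ if $K\ge M/d$. ∎

## E Proof of Supporting Lemmas

### E.1 Proof of Lemma D.1

With $z^t(V)=V(s'^t)-\mathbb P_hV(s^t,a^t)$, we have $r^t+V(s'^t)=(\phi^t)^\top w[V]+z^t(V)$. Therefore

$$\widehat w[V]-w[V]=\Lambda^{-1}\Big(\sum_t\phi^tz^t(V)-w[V]\Big). \tag{7}$$

Moving each $v^n$ by at most $1/T$ changes a function in $\mathcal V_h$ by at most $1/T$ in supremum norm. By Lemma G.3, $\mathcal V_h$ has a fixed $(1/T)$-net of size at most $(1+4bT)^{dN}$.

Fix a draw, a candidate value of $k_s$, and a function $V'$ in the net. These choices specify a deterministic set of agent–episode pairs. List their step-$h$ transitions in the order collected. Each $\phi^t$ is known before $s'^t$ is drawn, and $z^t(V')$ has conditional mean zero and absolute value at most $H$. So Lemma G.1 applies. We take a union bound over the at most $T^2(1+4bT)^{dN}$ choices, which covers the realized value of $k_s$.

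Replacing $V'$ by a function $V$ within distance $1/T$ changes $\|\sum_t\phi^tz^t\|_{\Lambda^{-1}}$ by at most $2$. By (7), with probability at least $1-\delta/4$, all draws and all $V\in\mathcal V_h$ satisfy

$$\|\widehat w[V]-w[V]\|_\Lambda\le H\sqrt{D+2\log(4T^2/\delta)+2dN\log(1+4bT)}+2+2H\sqrt d.$$

Since $\log(1+4bT)=O(\iota+\log C)$, the right side is $O\big(H\sqrt{dN(\iota+\log C)}\big)$. This is at most $\sigma/4$ for a large absolute constant $C$. ∎

### E.2 Proof of Lemma D.2

Over all draws, the vectors $g^n$ have $dNT$ standard normal coordinates. Each exceeds $\sqrt{2\iota}$ in absolute value with probability at most $2e^{-\iota}$. Hence, with probability at least $1-\delta/4$, all these vectors have norm at most $\sqrt{2d\iota}$. Work on this event and on the event of Lemma D.1.

We show by induction over the draws that every sample has norm at most $2b$. Suppose this holds before draw $i$. Then $V_{m,h+1}^k\in\mathcal V_h$ (for $h=H$ it is the zero function), and $\|u^n-w^*\|\le3b$. By Proposition B.1,

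$$\bar w^n-w^*=(I-B)(\widehat w-w^*)+B(u^n-w^*).$$

Since $B$ commutes with $\Lambda$ and $\Lambda\preceq TI$,

$$\|\bar w^n-w^*\|_\Lambda\le\frac\sigma4+\frac{3b\sqrt T}{4dT}=\frac\sigma4+\frac{3\sigma}2\sqrt{\frac\iota{dT}}\le\frac\sigma2.$$

So the draw is centered. Since $\Sigma\preceq\sigma^2\Lambda^{-1}$,

$$\|w^n-w^*\|_\Lambda\le\sigma/2+\sigma\sqrt{2d\iota}\le b. \tag{8}$$

As $\Lambda\succeq I$ and $\|w^*\|\le b$, we get $\|w^n\|\le2b$, which completes the induction.

Clipping is 1-Lipschitz and takes values in $[0,H]$. Hence (4), (8) and Cauchy–Schwarz give $|\ell_i|\le W_i$. ∎

### E.3 Proof of Lemma D.3

Condition on $\mathcal F_i$, suppose that draw $i$ is centered, and fix a pair $(s,a)$ with feature $\phi$. By Proposition B.1, the $N$ variables $\phi^\top(w^n-w^*)$ are independent Gaussians. Each has mean at least $-\frac\sigma2\|\phi\|_{\Lambda^{-1}}$ and standard deviation at least $\frac\sigma2\|\phi\|_{\Lambda^{-1}}$. So each is negative with probability at most $\Phi(1)=c_0$.

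By (4), $\ell_i(s,a)$ is at most $H$, and it is positive only if all $N$ variables are negative. The measure $\nu_i$ is determined by $\mathcal F_i$, so Fubini's theorem gives

$$\mathbb E\Big[\int\max\{\ell_i,0\}\,d\nu_i\;\Big|\;\mathcal F_i\Big]\le Hc_0^N\qquad\text{when }i\text{ is centered}.$$

The sum in the lemma therefore has expectation at most $THc_0^N\le H\delta/4$. Markov's inequality finishes the proof. ∎

### E.4 Proof of Lemma D.4

Fix $h$ and drop it from the notation. Let $x_m^k=\|\phi(s_m^k,a_m^k)\|_{(\Lambda_m^k)^{-1}}\le1$. The summands are $\min\{H,bx_m^k\}$.

**Epochs with $\Delta_e\le1$.** Put $Y=\Gamma_e^{-1/2}(\Gamma_{e+1}-\Gamma_e)\Gamma_e^{-1/2}\succeq0$. Since $\Lambda_m^k\succeq\Gamma_e$ throughout the epoch,

$$\sum_{k\in e}\sum_m(x_m^k)^2\le\operatorname{tr}Y\le\det(I+Y)-1=\exp(\Delta_e)-1\le2\Delta_e.$$

By Cauchy–Schwarz and (3), these epochs contribute at most $b\sqrt{2MKD}$ in total.

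**Epochs with $\Delta_e>1$.** By (3), there are at most $D$ of them. Fix one, and fix an agent $m$. The last two episodes contribute at most $2H$. If $\tau_e\ge3$, the test (1) failed in the next-to-last episode of the epoch. We use the identity $\det(\Lambda+\phi\phi^\top)=(1+\|\phi\|_{\Lambda^{-1}}^2)\det\Lambda$ and the inequality $x^2\le2\log(1+x^2)$ on $[0,1]$. Summing over the first $\tau_e-2$ episodes gives

$$\sum_k(x_m^k)^2\le2\sum_k\log\big(1+(x_m^k)^2\big)<\frac{2\gamma}{\tau_e-1}.$$

By Cauchy–Schwarz, those episodes contribute at most $b\sqrt{2\gamma}$. Summing over agents and epochs gives $MD(b\sqrt{2\gamma}+2H)$. ∎

## F Proof of the Regret Bound in the Misspecified Setting

*Proof of Theorem 4.7.* Keep the definitions of $w[V]$, $w^*$ and $b=2\sigma\sqrt{d\iota}$, with the new $\sigma$. Definition 4.6 gives, for every agent and every $V:\mathcal S\to[0,H]$,

$$\big|r_{m,h}+\mathbb P_{m,h}V-\phi^\top w[V]\big|\le3H\zeta. \tag{9}$$

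Two changes to the preceding proof are needed.

First, in Lemma D.1, define $z^t(V)$ with the kernel of the agent that collected transition $t$. By (9), the right side of (7) gains a term $\Lambda^{-1}\sum_t\phi^t\rho^t$ with $|\rho^t|\le3H\zeta$. Let $F$ be the matrix with rows $(\phi^t)^\top$. Then $\Lambda=I+F^\top F$, so $F\Lambda^{-1}F^\top\preceq I$ and

$$\Big\|\sum_t\phi^t\rho^t\Big\|_{\Lambda^{-1}}\le\|\rho\|\le3H\zeta\sqrt{MK}.$$

We still have $\log(1+4bT)=O(\iota+\log C)$, because $\zeta\le1$. So Lemma D.1 holds with the new $\sigma$.

Second, take (4) as the definition of $\ell_i$, and define $\nu_i$ in agent $m$'s own MDP. The proofs of Lemmas D.2–D.4 are unchanged. The true backup $r_{m,h}+\mathbb P_{m,h}V_{m,h+1}^k$ lies in $[0,H-h+1]$, so by (9) it is within $3H\zeta$ of $[\phi^\top w^*]_h$. Thus (5) and (6) hold with an extra term $6H\zeta T=6H^2MK\zeta$. Substituting $b=\widetilde O(Hd+H\zeta\sqrt{dMK})$ proves the theorem. ∎

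## G Auxiliary Lemmas

**Lemma G.1 (Self-normalized bound [2, Theorem 1]).** Let $(\mathcal G_t)$ be a filtration. For $t=1,\dots,n$, let $\phi^t\in\mathbb R^d$ be $\mathcal G_{t-1}$-measurable, and let $z^t$ be $\mathcal G_t$-measurable with $\mathbb E[z^t\mid\mathcal G_{t-1}]=0$ and $|z^t|\le H$. Put $\Lambda=I+\sum_t\phi^t(\phi^t)^\top$. For $0<\delta'<1$, with probability at least $1-\delta'$,

$$\Big\|\sum_t\phi^tz^t\Big\|_{\Lambda^{-1}}^2\le H^2\big(\log\det\Lambda+2\log(1/\delta')\big).$$

**Lemma G.2 (Azuma–Hoeffding).** For $x>0$, a sum of $n$ martingale differences, each at most $c$ in absolute value, exceeds $c\sqrt{2nx}$ with probability at most $e^{-x}$.

**Lemma G.3 (Volume bound).** A Euclidean ball of radius $R$ in $\mathbb R^d$ contains an $\varepsilon$-net of size at most $(1+2R/\varepsilon)^d$.
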